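# Exact rates for the control limit of copula-based multivariate control charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula-based control chart signals when the estimated density of a new observation falls below a control limit, computed as a Monte Carlo quantile. Verdier (2013) proved that this limit is consistent. We find its asymptotic distribution when the copula is parametric and the margins are estimated with Gaussian kernels. We assume twice differentiable margins, a smooth copula, a tail condition and a non-critical level. For suitable bandwidths and a non-degenerate contour, the error is of order $n^{-1/2}$ in every dimension $d\ge3$, and of order $\sqrt{\log n/n}$ when $d=2$. Under an additional finite information condition, both rates are locally minimax. For $d=2$, a two-bandwidth version of the estimator then attains the exact minimax constant over shrinking $C^2$ neighbourhoods.

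*Keywords:* Multivariate control chart; Copula; Density level set; Asymptotic normality; Minimax estimation

## 1. Introduction

Monitoring several dependent quality characteristics requires a region that contains an in-control observation with a prescribed probability $1-\alpha$. The smallest such region is a level set $\{h\ge c_\alpha\}$ of the in-control density $h$. Verdier (2013) estimates $h$ through a copula model, simulates $N$ points from the estimate $h_n$, and takes as control limit the empirical $\alpha$-quantile $\hat c_{N,n}$ of their estimated densities. This way of computing a level goes back to Hyndman (1996).

The main theorem of Verdier (2013) states that $\hat c_{N,n}\to c_\alpha$ in probability for almost every $\alpha$, if $h$ is smooth and $h_n$ converges uniformly. Its proof follows Cadre et al. (2013) and bounds the error by the uniform error of $h_n$ and a sampling term. With twice differentiable margins, this approach cannot give a better rate than $(\log n/n)^{2/5}$.

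Finer results are available for unstructured estimators. Samworth and Wand (2010) and Doss and Weng (2018) linearize the level of a kernel estimator, and the derivative involves an integral over the contour $\{h=c_\alpha\}$. Qiao (2021) studies such integrals, and Chen and Gao (2025) show that their minimax rate is $n^{-s/(2s+1)}$ under smoothness $s$, that is, $n^{-2/5}$ for $s=2$. Ohn (2026) gives a minimax theory for the coverage and shape of highest-density sets. To our knowledge, neither the limit distribution nor the optimal rate of the control limit is known in the copula model with nonparametric margins.

We obtain both, for a correctly specified smooth copula family, $C^2$ margins satisfying a tail condition, and a non-critical level. The error is governed by the projections, on the coordinate axes, of a measure carried by the contour. With undersmoothed margins, $\hat c_{N,n}$ is root-$n$ consistent if and only if these projections have square-integrable densities. For a non-degenerate contour this holds when $d\ge3$ and fails by a logarithm when $d=2$. If the copula also has finite information, we prove matching local minimax bounds, with the exact constant for $d=2$ and $C^2$ margins.

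A related phenomenon is known for the density of a given function of several observations. It can be estimated at rate $n^{-1/2}$ under an integrability condition (Frees, 1994; Giné and Mason, 2007), and Schick and Wefelmeyer (2009) found a logarithmic loss for the sum of two squares. In our problem the function is the unknown density itself, and we must control the nonlinear effect of the moving contour. Our bias correction uses the idea of twicing (see Newey et al., 2004) and is related to the plug-in property of Bickel and Ritov (2003).

Sections 2 and 3 define the control limit and its estimators. The results are stated in Section 4 and illustrated in Section 5. The proofs are in the appendices.

## 2. Control limits defined by density level sets

Let $X=(X^{(1)},\dots,X^{(d)})$, $d\ge2$, have density $h$, and let the learning sample $X_1,\dots,X_n$ consist of independent copies of $X$. For a density $\tilde h$ and $\alpha\in(0,1)$, put
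$$c_\alpha(\tilde h)=\inf\Big\{c:\int_{\{\tilde h\le c\}}\tilde h\ge\alpha\Big\}>0 .$$
We write $c_\alpha=c_\alpha(h)$, $D=\{h\ge c_\alpha\}$ and $S=\{h=c_\alpha\}$.

Let $h_n$ be a probability density computed from the learning sample. Given $h_n$, draw $X_{1,n},\dots,X_{N,n}$ independently from it. The estimator $\hat c_{N,n}$ is the $\lceil N\alpha\rceil$-th smallest of the values $h_n(X_{i,n})$.

## 3. The copula estimator of $h$

### 3.1. Copula and margins

Let $f_j$ and $F_j$ be the marginal densities and distribution functions, and put $F(x)=(F_1(x_1),\dots,F_d(x_d))$. The model is
$$h(x)=q_{\theta_0}(F(x))\prod_{j=1}^d f_j(x_j),$$
where $\{q_\theta\}$ is a parametric family of copula densities. Let $K$ be the standard normal density and $K_b=b^{-1}K(\cdot/b)$. Given an estimator $\hat\theta_n$ and a bandwidth $b$, set
$$\hat f_j(t)=\frac1n\sum_{i=1}^nK_b(t-X_i^{(j)}),\qquad \hat F_j(t)=\int_{-\infty}^t\hat f_j,\qquad h_n(x)=q_{\hat\theta_n}(\hat F(x))\prod_{j=1}^d\hat f_j(x_j).\tag{1}$$
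This is the estimator $h_n^{(3)}$ of Verdier (2013), a variant of that of Liebscher (2005). It is a probability density with margins $\hat f_j$.

### 3.2. Bias correction

We also consider
$$\hat c^*_{N,n}=2\,\hat c_{N,n}(b)-\hat c_{N,n}(\sqrt2\,b),$$
where the two terms use the indicated bandwidths and independent simulations. No signed kernel enters (1), so simulation remains possible.

## 4. Properties

### 4.1. Consistency

We begin with an elementary observation: consistency requires no smoothness. Here $h$ and $h_n$ are arbitrary, and $\varepsilon_n=\frac12\int|h_n-h|$.

**Theorem 1.** *Let $0<r<1$, $y>0$ and $t=y+\varepsilon_n/(1-r)$. Given the learning sample, if $t<\min(\alpha,1-\alpha)$, then*
$$r\,c_{\alpha-t}\le\hat c_{N,n}\le c_{\alpha+t}/r$$
*with probability at least $1-2e^{-2Ny^2}$. Hence, if $\varepsilon_n\to0$ in probability and $N\to\infty$, then $\hat c_{N,n}\to c_\alpha$ in probability for all but countably many $\alpha$, and for every $\alpha$ if $h$ is continuous.*

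By Scheffé's lemma, this contains Theorem 2 of Verdier (2013).

### 4.2. Limit distribution

From now on $h_n$ is given by (1). For $u\in[0,1]$ we write $\bar u=\min(u,1-u)$.

**Assumption 1.**

1. Each $f_j$ is $C^2$ on $\mathbb R$, the functions $f_j,f_j',f_j''$ are bounded, and $\{f_j>0\}$ is an interval.
2. The map $(\theta,u)\mapsto q_\theta(u)$ is positive and $C^2$ on $\Theta_0\times(0,1)^d$, where $\Theta_0$ is an open neighbourhood of $\theta_0$. The bivariate margins of $q_{\theta_0}$ are locally bounded on $(0,1)^2$.
3. For some $a\in(0,1]$ and $C_0>0$, we have $f_j\le C_0\bar F_j^{\,a}$ for all $j$, and $\sup_{\theta\in\Theta_0}q_\theta(u)\prod_j\bar u_j^{\,a}\to0$ as $\min_j\bar u_j\to0$.
4. The estimator $\hat\theta_n$ is a function of the ranks, and $\hat\theta_n-\theta_0=n^{-1}\sum_i\iota(F(X_i))+o_P(n^{-1/2})$, where $\iota(F(X))$ is centred and square-integrable.
5. The gradient $\nabla h$ does not vanish on $S$.

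Item 4 is the usual expansion of the maximum pseudolikelihood estimator, under the regularity conditions of Genest et al. (1995). Item 3 allows unbounded copula densities (see Section 5). Uniform convergence of $h_n$ is not assumed.

Fix $\eta\in(0,1/4)$ such that
$$(24C_0)^d\,q_\theta(u)\prod_j\bar u_j^{\,a}<c_\alpha/3\qquad\text{whenever }\theta\in\Theta_0\text{ and }\min_j\bar u_j\le2\eta .\tag{2}$$
Let $J_j=\{\bar F_j\ge\eta\}$ and $B=\prod_jJ_j$. The function $h$ is positive and $C^2$ on the compact box $B$, and $h<c_\alpha/3$ outside its interior. Thus $S=\partial D$ is a compact $C^2$ hypersurface inside $B$. With $\sigma$ its surface measure, define
$$g=c_\alpha\int_S\frac{d\sigma}{|\nabla h|},\qquad d\nu=\frac{c_\alpha\,d\sigma}{g\,|\nabla h|},\qquad \Lambda(\Delta)=\frac1g\int_D\Delta\,dx+\int_S\Delta\,d\nu .$$
The linear form $\Lambda$ is the derivative of the level that appears in Doss and Weng (2018). The measure $\nu$ is a probability, and $\nu_j$ denotes its $j$-th margin.

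Let $\ell_j(x)$ and $\ell_0(x)$ be the derivatives of $\log q_\theta(u)$ in $u_j$ and in $\theta$, evaluated at $(\theta_0,F(x))$. Put
$$\Psi_j(dt)=\frac{c_\alpha\,\nu_j(dt)}{f_j(t)}+\varphi_j(t)\,dt,\qquad \varphi_j(t)=\frac{P(X\in D\mid X^{(j)}=t)}{g}+\Lambda\big(h\,\ell_j\,\mathbf I(x_j\ge t)\big).$$
The functions $\varphi_j$ are bounded. For continuous integrable $e$ with primitive $E(t)=\int_{-\infty}^te$, Fubini's theorem gives
$$\int e\,d\Psi_j=\Lambda\Big(h\Big\{\frac{e(x_j)}{f_j(x_j)}+\ell_j(x)E(x_j)\Big\}\Big).\tag{3}$$
The bias and the variance will be described by
$$m_b=\sum_j\int(K_b*f_j-f_j)\,d\Psi_j,\qquad v(b)=\sum_j\|K_b*\rho_j\|_2^2,\qquad\text{where }\rho_j=\frac{c_\alpha\,\nu_j}{\sqrt{f_j}} .$$
We have $m_b=O(b^2)$ and $v(b)=O(1/b)$. By Plancherel's theorem, $v$ is nonincreasing, and it is bounded if and only if every $\nu_j$ has a square-integrable density.

Throughout, the tuning parameters are deterministic and satisfy
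$$b\asymp n^{-\beta}\ \text{ with }\ \tfrac16<\beta<\tfrac27,\qquad N/n\to\gamma\in(0,\infty].\tag{4}$$

**Theorem 2.** *Suppose that Assumption 1 and (4) hold.*

*(i) If every $\nu_j$ has a square-integrable density, then $\Psi_j$ has a density $\psi_j$ and*
$$\sqrt n\,(\hat c_{N,n}-c_\alpha-m_b)\Rightarrow\mathcal N\Big(0,\ \tau^2+\frac{\alpha(1-\alpha)}{\gamma g^2}\Big),$$
*where $\tau^2=\operatorname{Var}\{\sum_j\psi_j(X^{(j)})+\Lambda(h\ell_0)^T\iota(F(X))\}$.*

*(ii) Otherwise $v(b)\to\infty$ and*
$$\sqrt{n/v(b)}\,(\hat c_{N,n}-c_\alpha-m_b)\Rightarrow\mathcal N(0,1).$$

*In both cases $m_b$ may be omitted if $\beta>1/4$.*

For $\beta=1/5$ the error is thus $O_P(n^{-2/5})$, whatever the dimension and the shape of the contour. To decide between the two cases, let $\mathcal P_j$ be the set of points of $S$ at which $\nabla h$ is parallel to the $j$-th axis. These are the critical points of the coordinate $x_j$ on $S$.

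**Assumption 2.** For each $j$ and $p\in\mathcal P_j$, the matrix $(\partial_{kl}h(p))_{k,l\ne j}$ is invertible. If $d=2$, the points of $\mathcal P_j$ also have distinct $j$-th coordinates.

The sets $\mathcal P_j$ are then finite. The assumption holds, for instance, if $D$ is convex and $S$ has positive Gaussian curvature.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and (4) hold.*

*(i) If $d\ge3$, then case (i) of Theorem 2 applies. Moreover,*
$$\sqrt n\,(\hat c^*_{N,n}-c_\alpha)\Rightarrow\mathcal N\Big(0,\ \tau^2+\frac{5\alpha(1-\alpha)}{\gamma g^2}\Big).$$

*(ii) If $d=2$, then $v(b)\sim\kappa\log(1/b)$, where, with $k=3-j$,*
$$\kappa=\frac{2c_\alpha^4}{g^2}\sum_{j=1}^2\sum_{p\in\mathcal P_j}\frac1{f_j(p_j)\,|\partial_jh(p)\,\partial_{kk}h(p)|}.$$
*Moreover, $\sqrt{n/\log n}\,(\hat c_{N,n}-c_\alpha)\Rightarrow\mathcal N(0,\beta\kappa)$ if $\beta\ge1/4$. The same limit holds for $\hat c^*_{N,n}$ if $\beta\ge1/5$.*

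### 4.3. Optimality

**Assumption 3.** For each $j$, $\displaystyle\int_{\{\bar u_j\ge\eta\}}\frac{(\partial_jq_{\theta_0})^2}{q_{\theta_0}}\,du<\infty$.

For an integer $s\ge2$ and a small $\delta>0$, let $\mathcal U_s(\delta)$ be the set of densities with copula density $q_{\theta_0}$ and margins $f_j+e_j$. Here each $e_j$ is $C^s$, vanishes outside $J_j$, has integral zero, and satisfies $\max_{r\le s}\|e_j^{(r)}\|_\infty\le\delta$. Define
$$R_{n,s}(r,\delta)=\inf_T\sup_{\tilde h\in\mathcal U_s(\delta)}P_{\tilde h}\big(|T-c_\alpha(\tilde h)|>r\big).$$
The infimum is over all estimators, which may be randomized and may use the knowledge of $h$ and $\theta_0$. Let $R_n^*(r,\delta)$ be the supremum over $\mathcal U_2(\delta)$ for the particular estimator $T=\hat c^*_{N,n}$, tuned as in (4) with $\beta=1/5$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold. Fix $s\ge2$, a small $\delta>0$ and $x>0$, and let $Z\sim\mathcal N(0,1)$.*

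*(i) If some $\nu_j$ has no square-integrable density, then for every sequence $b_n\to0$ with $nb_n^{2s+1}\to\infty$,*
$$\liminf_nR_{n,s}\big(x\sqrt{v(b_n)/n},\delta\big)\ge P(|Z|>x).$$

*(ii) If $d=2$ and Assumption 2 holds, then*
$$\liminf_nR_{n,s}\Big(x\sqrt{\frac{\kappa\log n}{(2s+1)n}},\delta\Big)\ge P(|Z|>x)=\lim_{\delta'\to0}\limsup_nR_n^*\Big(x\sqrt{\frac{\kappa\log n}{5n}},\delta'\Big).$$

*(iii) If $d\ge3$ and Assumption 2 holds, then $\liminf_nR_{n,s}(x_0/\sqrt n,\delta)\ge1/4$ for some $x_0>0$, and*
$$\lim_{x\to\infty}\lim_{\delta'\to0}\limsup_nR_n^*(x/\sqrt n,\delta')=0 .$$

Since $\mathcal U_s(\delta)\subset\mathcal U_2(\delta)$, the rates of Theorem 3 are locally minimax for every $s\ge2$. In particular, no finite amount of smoothness removes the logarithm in the plane. For $d=s=2$, the constant $\kappa/5$ is exact.

## 5. Examples

### 5.1. Normal case

Let $h$ be a non-degenerate normal density. The contour is an ellipsoid, so Assumptions 1.5 and 2 hold for every $\alpha$. With the identity covariance matrix, $\nu$ is uniform on a sphere. For $d=3$, each $\nu_j$ is uniform on an interval. For $d=2$, it is an arcsine law, whose density just fails to be square-integrable. In that case $c_\alpha=\alpha/(2\pi)$, $g=2\pi$ and
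$$\kappa=\frac{2c_\alpha^2}{\pi^{3/2}\,\alpha\sqrt{\log(1/\alpha)}}.$$

### 5.2. Non-normal case

A Lipschitz density satisfies $f_j\le C\bar F_j^{1/2}$. Hence Assumption 1.3 follows from Assumption 1.1 when the copula densities are uniformly bounded. This covers the Frank and Plackett families, and in particular the Frank copula with Fisher margins simulated by Verdier (2013).

The Gaussian, Student and Clayton ($\theta>0$) densities satisfy, locally uniformly in $\theta$,
$$q_\theta(u)\prod_j\bar u_j\le C\min_j\bar u_j .\tag{5}$$
For the Clayton family, put $\Sigma=\sum_ju_j^{-\theta}-d+1\ge\max_ju_j^{-\theta}$. Then $q_\theta(u)\prod_ju_j=C_\theta\,\Sigma^{-1/\theta}\prod_j(u_j^{-\theta}/\Sigma)\le C_\theta\min_ju_j$, which implies (5).

For the other two families, let $z_j$ be the marginal quantile of $u_j$. In the Gaussian case, the joint density is at most $CK(z_k)$ for every $k$, and $\bar u_j\le CK(z_j)$. With $m$ degrees of freedom and $M=1+\max_j|z_j|$, the left side of (5) is at most $CM^{-m-d}\prod_j(1+|z_j|)\le CM^{-m}$, and $M^{-m}\asymp\min_j\bar u_j$.

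Under (5), Assumption 1.3 holds as soon as $f_j\le C_0\bar F_j^{\,a}$ for some $a>1-1/d$. Normal, logistic and Student margins have this property.

All five families satisfy Assumption 3. On $\{\bar u_j\ge\eta\}$, the score $\partial_j\log q_\theta$ grows at most linearly in $z$ for the Gaussian copula and is bounded for the others.

## 6. Conclusion

Under the assumptions above, a parametric copula lets the control limit be estimated at the parametric rate in dimension three or more, although the margins are nonparametric. The plane is the harder case, by a factor $\sqrt{\log n}$. At the usual bandwidth order $n^{-1/5}$ the uncorrected estimator carries the bias $m_b$, and the two-bandwidth correction makes this bias negligible.

The results concern the control limit rather than the shape of the region. They require a correctly specified copula family and deterministic bandwidths. For $d\ge3$ we have shown that the rate is optimal, but not that the variance is.

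## Appendix A. Proof of Theorem 1

Put $G(c)=\int_{\{h\le c\}}h$ and $G_n(c)=\int_{\{h_n\le c\}}h_n$. On the set $\{h_n\le rc,\ h>c\}$ we have $(1-r)h_n\le r(h-h_n)$, so this set has $h_n$-mass at most $r\varepsilon_n/(1-r)$. The set $\{h\le c\}$ has $h_n$-mass at most $G(c)+\varepsilon_n$. Using symmetry for the second inequality, we get
$$G_n(rc)\le G(c)+\frac{\varepsilon_n}{1-r},\qquad G(rc)\le G_n(c)+\frac{\varepsilon_n}{1-r}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function $\hat G$ of the $h_n(X_{i,n})$ is uniformly within $y$ of $G_n$, with conditional probability at least $1-2e^{-2Ny^2}$. On this event $G(\hat c_{N,n}/r)\ge\alpha-t$ and $\hat G(c_{\alpha+t}/r)\ge\alpha$. These are the two bounds.

Consistency follows at every continuity point of the monotone map $\alpha\mapsto c_\alpha$. If $h$ is continuous, the open set $\{c<h<c'\}$ is nonempty whenever $0<c<c'<\sup h$. Then $G$ is strictly increasing on $(0,\sup h)$, and its quantile function is continuous. □

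## Appendix B. Proof of Theorem 2

Let $\|\cdot\|_{(r)}$ be the largest supremum norm of the derivatives of order at most $r$, taken over $B$ for functions on $\mathbb R^d$. For a density $\tilde h$, put
$$\omega(\tilde h)=\int_{B^c}\tilde h\,\mathbf I(\tilde h>c_\alpha/2).$$
We need a deterministic expansion of the level and a bound on $\omega(h_n)$.

**Lemma 5.** *Let $\tilde h$ be a density that is $C^2$ on $B$, and let $\tilde\alpha\in(0,1)$. Put $\Delta=\tilde h-h$, $\Delta_r=\|\Delta\|_{(r)}$ and*
$$z=c_{\tilde\alpha}(\tilde h)-c_\alpha,\qquad \epsilon=\Delta_0+|\tilde\alpha-\alpha|+\omega(\tilde h),\qquad Q=\int\Delta\,\frac{\langle\nabla\Delta,\nabla h\rangle}{|\nabla h|^2}\,d\nu .$$
*If $\epsilon+\Delta_1$ is small enough, then $|z|\le C\epsilon$ and*
$$\Big|z-\Lambda(\Delta)-\frac{\tilde\alpha-\alpha}{g}\Big|\le|Q|+C\big\{\Delta_1|z|+\omega(\tilde h)+\epsilon\Delta_1^2+\epsilon^2(1+\Delta_2)\big\}.$$

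**Proof.** Let $\mathbf n=\nabla h/|\nabla h|$. For small $r_0$, the map $(p,r)\mapsto p+r\mathbf n(p)$ is a $C^1$ diffeomorphism from $S\times(-r_0,r_0)$ onto a tube in $B$, with Jacobian $1+O(|r|)$. In the tube, $\partial_rh$ is bounded below by a positive constant. On the rest of $B$, so is $|h-c_\alpha|$.

Let $y$ be small. On each normal segment, $\tilde h$ is increasing and takes the value $c_\alpha+y$ at a single point $r=u(p)$, with $|u|\le C(\Delta_0+|y|)$. Outside the tube, $B\cap\{\tilde h>c_\alpha+y\}$ coincides with $D$. The $\tilde h$-mass $\Gamma(y)$ of $B\cap\{\tilde h>c_\alpha+y\}$ is therefore continuous in $y$, and
$$\Gamma(y)=1-\alpha+\int_D\Delta-c_\alpha\int_Su\,d\sigma+O\big((\Delta_0+|y|)^2\big).\tag{B.1}$$
Since $|\nabla h|u=y+O(\Delta_0+y^2)$, we obtain $\Gamma(y)=1-\alpha-gy+O(\Delta_0+y^2)$.

The $\tilde h$-mass of $\{\tilde h\le c_\alpha+y\}$ differs from $1-\Gamma(y)$ by at most $\omega(\tilde h)$. Evaluating at $y=\pm C\epsilon$ shows that $|z|\le C\epsilon$. The definition of the quantile and the continuity of $\Gamma$ then give
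$$|1-\Gamma(z)-\tilde\alpha|\le\omega(\tilde h).\tag{B.2}$$

Now take $y=z$. Taylor's formula at $p\in S$ reads
$$0=\Delta-z+(|\nabla h|+\partial_{\mathbf n}\Delta)\,u+O\big((1+\Delta_2)\epsilon^2\big),$$
so that
$$-u=\frac{\Delta-z}{|\nabla h|}-\frac{(\Delta-z)\,\partial_{\mathbf n}\Delta}{|\nabla h|^2}+O\big(\epsilon\Delta_1^2+\epsilon^2(1+\Delta_2)\big).$$
Insert this in (B.1), and use (B.2) and $c_\alpha\,d\sigma/|\nabla h|=g\,d\nu$. □

**Lemma 6.** $\omega(h_n)=o_P(n^{-1/2})$.

**Proof.** We use only the weaker bound $f_j\le2C_0\bar F_j^{\,a}$. Call $t$ *bad* for coordinate $j$ if $\hat f_j(t)>24C_0\min(\hat F_j(t),1-\hat F_j(t))^a$.

With probability tending to one, $\hat\theta_n\in\Theta_0$ and $\|\hat F_j-F_j\|_\infty\le\eta$ for all $j$. By (2), we then have $h_n<c_\alpha/3$ at every point outside $B$ that has no bad coordinate. The margins of $h_n$ are the $\hat f_j$, so it suffices to bound $E\int\hat f_j(t)\mathbf I(t\text{ bad})\,dt$.

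Let $y(t)=\min(K_b*F_j(t),1-K_b*F_j(t))$. The map $u\mapsto\bar u^a$ is concave, so Jensen's inequality gives $K_b*f_j\le2C_0y^a$.

Suppose that $y=y(t)\ge n^{-2/3}$, and condition on $X_1$. Its contribution to $\hat f_j(t)$ is at most $K(0)/(nb)\le2C_0y^a$ for large $n$. By Chernoff's bounds for the other $n-1$ terms,
$$\hat f_j(t)\le6C_0y^a\qquad\text{and}\qquad\min(\hat F_j(t),1-\hat F_j(t))\ge y/4,$$
except with probability $e^{-nby^a/C}+2e^{-ny/C}\le3e^{-n^{1/3}b/C}$. Hence
$$E[\hat f_j(t)\mathbf I(t\text{ bad})]=E\big[K_b(t-X_1^{(j)})P(t\text{ bad}\mid X_1)\big]\le3e^{-n^{1/3}b/C}\,K_b*f_j(t).$$
The set $\{y<n^{-2/3}\}$ has mass $2n^{-2/3}$ under $K_b*f_j$. Since $\beta<1/3$, the total is $o(n^{-1/2})$. □

**Proof of Theorem 2.**

*Step 1: kernel estimates.* For a bounded Lipschitz function $w$ and $b'\in[b,2b]$, the product formula for Gaussian densities gives
$$\int K_b(x-t)K_{b'}(y-t)w(t)\,dt=w(x)K_{\sqrt{b^2+b'^2}}(x-y)+O(1),\tag{B.3}$$
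because $(b+|t|)K_b(t)$ is bounded. For the same reason, $v_j(b):=\|K_b*\rho_j\|_2^2$ satisfies
$$v_j(b)=\iint K_{\sqrt2b}(x-y)\,W(x,y)\,\nu_j(dx)\nu_j(dy)+O(1)\tag{B.4}$$
for every Lipschitz $W$ with $W(x,x)=c_\alpha^2/f_j(x)$.

For $j\ne k$, the density of $(X^{(j)},X^{(k)})$ is bounded near $J_j\times J_k$. Therefore, uniformly on $J_j\times J_k$,
$$E\big|K_b(x-X^{(j)})K_b^{(r)}(y-X^{(k)})\big|\le Cb^{-r},\qquad r=0,1.\tag{B.5}$$

Put $\xi_j=\hat f_j-K_b*f_j$ and $\epsilon_n=b^2+\sqrt{\log n/(nb)}$. Bernstein's inequality on a grid of mesh $n^{-3}$ gives $\sup_{J_j}|\xi_j^{(r)}|=O_P(\sqrt{\log n/(nb^{2r+1})})$ for $r\le2$. Also $\|(K_b*f_j-f_j)^{(r)}\|_\infty=O(b^{2-r})$ and $\|\hat F_j-F_j\|_\infty=O_P(b^2+n^{-1/2})$. Thus $\Delta=h_n-h$ satisfies $\Delta_r=O_P(\epsilon_n/b^r)$ for $r\le2$. By (4),
$$\epsilon_n/b\to0,\qquad b\epsilon_n+\epsilon_n^2+\epsilon_n^3/b^2=o(n^{-1/2}).\tag{B.6}$$

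*Step 2: linearization.* By the quantile transformation we may write $\hat c_{N,n}=c_{\alpha_N}(h_n)$. Here $\alpha_N$ is the $\lceil N\alpha\rceil$-th order statistic of $N$ uniform variables independent of the learning sample, and $\sqrt N(\alpha_N-\alpha)\Rightarrow\mathcal N(0,\alpha(1-\alpha))$. Lemmas 5 and 6 and (B.6) give, for $z=\hat c_{N,n}-c_\alpha$,
$$z=\Lambda(\Delta)+\frac{\alpha_N-\alpha}g+O(|Q|)+O_P(\epsilon_n/b)|z|+o_P(n^{-1/2}).\tag{B.7}$$

Uniformly on $B$,
$$\Delta=h\Big\{\sum_j\frac{\hat f_j-f_j}{f_j}+\sum_j\ell_j(\hat F_j-F_j)+\ell_0^T(\hat\theta_n-\theta_0)\Big\}+O_P(\epsilon_n^2).$$
By (3) and Assumption 1.4,
$$\Lambda(\Delta)=m_b+\frac1n\sum_i\{\zeta_b(X_i)-E\zeta_b(X)\}+o_P(n^{-1/2}),$$
where $\zeta_b(x)=\sum_j(K_b*\Psi_j)(x_j)+\Lambda(h\ell_0)^T\iota(F(x))$.

The singular part of $\zeta_b$ is $\zeta_b^0(x)=\sum_j\{K_b*(c_\alpha\nu_j/f_j)\}(x_j)$. Its mean is bounded, and (B.3)–(B.5) give
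$$\operatorname{Var}\zeta_b^0(X)=v(b)+O(1).\tag{B.8}$$
The difference $\zeta_b-\zeta_b^0$ has bounded variance.

*Step 3: the quadratic term.* Uniformly on $B$,
$$\Delta=\sum_j\frac h{f_j}\,\xi_j(x_j)+O_P(b^2+n^{-1/2}),\qquad\partial_k\Delta=\frac h{f_k}\,\xi_k'(x_k)+O_P(b).$$
By (B.6), $Q=\sum_{j,k}Q_{jk}+o_P(n^{-1/2})$, where $Q_{jk}=\int w_{jk}(x)\,\xi_j(x_j)\xi_k'(x_k)\,\nu(dx)$ and the $w_{jk}$ are bounded and deterministic.

Write $Q_{jk}=n^{-2}\sum_{i,l}H(X_i,X_l)$, with
$$H(X_i,X_l)=\int w_{jk}(x)\,A_x(X_i)\,\tilde A_x(X_l)\,\nu(dx).$$
Here $A_x(X)$ and $\tilde A_x(X)$ are the centred versions of $K_b(x_j-X^{(j)})$ and $K_b'(x_k-X^{(k)})$. The subtracted means, $K_b*f_j$ and $K_b*f_k'$, are bounded.

The kernel $H$ is centred in each argument. We have $|E[\tilde A_x\tilde A_y]|\le Cb^{-3}$, and (B.3) gives $|E[A_xA_y]|\le C\{K_{\sqrt2b}(x_j-y_j)+1\}$. Since $v(b)\ge v(1)>0$,
$$EH(X_1,X_2)^2\le Cb^{-3}v(b).$$
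The terms with $i\ne l$ therefore contribute $O_P(\sqrt{v(b)/n}\,(nb^3)^{-1/2})$.

For the diagonal terms, $|EH(X,X)|\le C/b$. This follows from (B.5) when $j\ne k$. When $j=k$ it follows from $E[(K_bK_b')(t-X^{(j)})]=\frac12(K_b^2*f_j')(t)$. Moreover $|H|\le Cb^{-3}$. The diagonal thus contributes $O_P((nb)^{-1}+n^{-3/2}b^{-3})$.

As $nb^3\to\infty$, we conclude that $Q=o_P(\sqrt{v(b)/n})$.

*Step 4: conclusion.* Since $\epsilon_n/b\to0$, (B.7) first gives $z=O_P(b^2+\sqrt{v(b)/n})$. Substituting this back and using (B.6),
$$\hat c_{N,n}-c_\alpha=m_b+\frac1n\sum_i\{\zeta_b(X_i)-E\zeta_b(X)\}+\frac{\alpha_N-\alpha}g+o_P\big(\sqrt{v(b)/n}\big).\tag{B.9}$$

In case (i), $v$ is bounded and $\psi_j$ is the sum of a square-integrable function and a bounded one. Hence $K_b*\psi_j\to\psi_j$ in $L^2(f_j)$. The result follows from the central limit theorem and the independence of $\alpha_N$.

In case (ii), $\zeta_b^0$ is the only random term that contributes at the scale $\sqrt{v(b)/n}$. It satisfies Lindeberg's condition because $\|\zeta_b^0\|_\infty=O(1/b)=o(\sqrt n)$, and (B.8) gives the result.

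Finally, $m_b=o(n^{-1/2})$ if $\beta>1/4$. □

## Appendix C. Proof of Theorem 3

Away from $\mathcal P_j$, the function $x_j$ is a local coordinate on $S$. That part of $\nu$ therefore contributes a bounded density to $\nu_j$.

Near $p\in\mathcal P_j$, the contour is a graph $x_j=p_j+\phi(y)$, with $y=(x_k-p_k)_{k\ne j}$. We have $\phi(0)=0$, $\nabla\phi(0)=0$ and
$$\nabla^2\phi(0)=-\big(\partial_{kl}h(p)\big)_{k,l\ne j}\big/\partial_jh(p).$$
By Assumption 2, $|\nabla\phi(y)|\asymp|y|$.

*The case $d\ge3$.* For small $r$, the functions $y\mapsto r^{-2}\phi(ry)$ are uniformly bounded in $C^2$ near $\{1\le|y|\le2\}$, and their gradients are uniformly bounded away from zero there. They map Lebesgue measure on this annulus to measures with uniformly bounded densities and supports.

After rescaling, the annulus $\{r\le|y|\le2r\}$ contributes to $\nu_j$ a density bounded by $Cr^{d-3}$, on an interval of length $Cr^2$. The $L^2$ norm of this density is at most $Cr^{d-2}$, which is summable over dyadic $r$. So $\nu_j$ has a square-integrable density.

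*The case $d=2$.* On $S$ we have $d\sigma/|\nabla h|=|dx_j|/|\partial_kh|$. Near $p$,
$$|\partial_kh|\sim|\partial_{kk}h(p)|\,|y|,\qquad|x_j-p_j|\sim\frac{|\partial_{kk}h(p)|}{2|\partial_jh(p)|}\,y^2 .$$
The two branches $y>0$ and $y<0$ lie on the same side of $p_j$. Together they contribute to $\rho_j$ the density
$$A_p\,|t-p_j|^{-1/2}(1+o(1))\quad(t\to p_j),\qquad A_p^2=\frac{2c_\alpha^4}{g^2f_j(p_j)\,|\partial_jh(p)\,\partial_{kk}h(p)|}.$$

Let $\phi_p(t)$ equal $|t-p_j|^{-1/2}$ on a short one-sided interval at $p_j$, and zero elsewhere. By Assumption 2, the closures of these intervals can be taken disjoint. For every $\varepsilon>0$, the density of $\rho_j$ differs from $\sum_pA_p\phi_p$ by at most $\varepsilon\sum_p\phi_p$ plus a bounded function with compact support.

The Fourier transform of $\phi_p$ has squared modulus $\pi/|y|+O(|y|^{-3/2})$ as $|y|\to\infty$. Plancherel's theorem gives $\|K_b*\phi_p\|_2^2=\log(1/b)+O(1)$, and the inner products for distinct $p$ tend to zero. Hence $v(b)\sim\kappa\log(1/b)$. The statement on $\hat c_{N,n}$ now follows from Theorem 2(ii), since $m_b=O(n^{-1/2})$ for $\beta\ge1/4$.

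*The bias of $\hat c^*_{N,n}$.* Let $L=2K-K_{\sqrt2}$, $L_b=b^{-1}L(\cdot/b)$ and $r_j=L_b*F_j-F_j$. The first two moments of $L$ vanish, so $\|r_j\|_\infty\le Cb^3$ and $\|r_j'\|_\infty\le Cb^2$. By (3), the bias $2m_b-m_{\sqrt2b}$ is the sum over $j$ of
$$\Lambda(h\ell_jr_j)+\frac1g\int_D\frac h{f_j}\,r_j'(x_j)\,dx+\int_Sw\,r_j'(x_j)\,d\sigma,\qquad w=\frac{c_\alpha^2}{gf_j|\nabla h|}\in C^1(S).$$
The first term is $O(b^3)$. So is the second, by the divergence theorem.

For the third, let $V$ be the tangential gradient of $x_j$ on $S$, and let $\varrho$ be the distance to $\mathcal P_j$. The field $V$ is $C^1$, $|V|\asymp\varrho$, and
$$r_j'(x_j)=\langle\nabla_Sr_j(x_j),V\rangle/|V|^2\quad\text{off }\mathcal P_j.$$
Choose a cutoff $\chi$ equal to $0$ for $\varrho\le\sqrt b$ and to $1$ for $\varrho\ge2\sqrt b$, with $|\nabla_S\chi|\le C/\varrho$. Then $|\operatorname{div}_S(\chi wV/|V|^2)|\le C\varrho^{-2}$. Integrating the part containing $\chi$ by parts, we get
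$$\Big|\int_Sw\,r_j'(x_j)\,d\sigma\Big|\le Cb^2\,b^{(d-1)/2}+Cb^3\int_{\{\varrho\ge\sqrt b\}}\varrho^{-2}\,d\sigma .$$
For $d\ge3$, the bias is thus $O(b^3\log(1/b))=o(n^{-1/2})$. For $d=2$ it is $O(b^{5/2})$, which is $O(n^{-1/2})$ when $\beta\ge1/5$.

*The limit law of $\hat c^*_{N,n}$.* Apply (B.9) at both bandwidths. In the resulting expansion, $K_b$ is replaced by $L_b$, and the simulation variance is multiplied by $2^2+1=5$.

If $d\ge3$, then $L_b*\psi_j\to\psi_j$ in $L^2(f_j)$, which proves (i). If $d=2$, then by (B.3)–(B.5) the singular part has variance
$$4v(b)-4v(\sqrt{3/2}\,b)+v(\sqrt2\,b)+O(1)\sim\beta\kappa\log n .$$
Lindeberg's condition holds as before, which proves (ii). □

## Appendix D. Proof of Theorem 4

*Step 1: perturbing the margins.* Let $\tilde h\in\mathcal U_2(\delta)$ have margins $f_j+e_j$, and let $E_j$ be the primitive of $e_j$, which vanishes outside $J_j$. For small $\delta$, these margins satisfy the bound of Assumption 1.3 with constant $2C_0$. Hence $\omega(\tilde h)=0$ by (2). Lemma 5 and (3) give
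$$c_\alpha(\tilde h)-c_\alpha=\sum_j\int e_j\,d\Psi_j+O\big(\max_j\|e_j\|_{(0)}\,\max_j\|e_j\|_{(1)}\big).\tag{D.1}$$

We also have
$$\Big\|\sqrt{\tilde h}-\sqrt h\prod_j\sqrt{1+e_j/f_j}\,\Big\|_2\le C\sum_j\|E_j\|_\infty .\tag{D.2}$$
To see this, differentiate $\sqrt{q_{\theta_0}(F+yE)}$ in $y\in[0,1]$, and use Minkowski's inequality and $f_k+e_k\le2(f_k+ye_k)$. Then substitute $u=(F+yE)(x)$. The $j$-th term vanishes unless $\bar u_j\ge\eta$, so Assumption 3 applies.

*Step 2: proof of (i).* Write $b=b_n$ and $v=v(b)\to\infty$. Let $\chi_j$ be smooth, with values in $[0,1]$, supported in the interior of $J_j$, and equal to $1$ near the $j$-th projection of $D$. Put
$$w_j=c_\alpha\chi_j\,(K_b*\nu_j-a_j),$$
where the constant $a_j=O(1)$ makes $\int w_j=0$. Then $\|w_j\|_1=O(1)$.

Since $K_b^{(r)}*\nu_j=K_{b/\sqrt2}^{(r)}*(K_{b/\sqrt2}*\nu_j)$ and $v(b/\sqrt2)\le\sqrt2\,v$, the Cauchy–Schwarz inequality gives $\|w_j\|_{(r)}\le Cb^{-r-1/2}\sqrt v$. By (B.3) and (B.4),
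$$\sum_j\int\frac{w_j^2}{f_j}=v+O(1),\qquad\sum_j\int w_j\,d\Psi_j=v(b/\sqrt2)+O(1).$$

For fixed $t\in\mathbb R$, let $h_t$ correspond to $e_j=t\,w_j/\sqrt{nv}$. Then $\|e_j\|_{(r)}=O((nb^{2r+1})^{-1/2})$, so $h_t\in\mathcal U_s(\delta)$ for large $n$. The remainder in (D.1) is $O(1/(nb^2))=o(n^{-1/2})$. Therefore
$$c_\alpha(h_t)-c_\alpha=(t\lambda_n+o(1))\sqrt{v/n},\qquad\lambda_n=v(b/\sqrt2)/v\in[1,\sqrt2].\tag{D.3}$$

Let $Y=v^{-1/2}\sum_j(w_j/f_j)(X^{(j)})$. We have $EY=0$ and $\|Y\|_\infty=o(\sqrt n)$. Also $EY^2\to1$, because the bounded bivariate densities make the cross terms $O(1/v)$. Since $\|E_j\|_\infty=O((nv)^{-1/2})=o(n^{-1/2})$, (D.2) yields
$$W:=2\big(\sqrt{h_t/h}-1\big)(X)=tY/\sqrt n+o(n^{-1/2})\quad\text{in }L^2 .$$
It follows that $nEW=-n\|\sqrt{h_t}-\sqrt h\|_2^2\to-t^2/4$. For independent copies, $\sum_iW_i^2\to t^2$ and $\max_i|W_i|\to0$ in probability. Expanding $2\log(1+W_i/2)$ gives, under $h$,
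$$\sum_i\log\frac{h_t}h(X_i)=\frac t{\sqrt n}\sum_iY_i-\frac{t^2}2+o_P(1),\qquad\frac1{\sqrt n}\sum_iY_i\Rightarrow\mathcal N(0,1).$$

The family $(h_t)$ is thus locally asymptotically normal with unit information. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, for any estimators $T_n'$ of $t$ and any $x'>0$,
$$\sup_{I\text{ finite}}\liminf_n\max_{t\in I}P_{h_t}(|T_n'-t|>x')\ge P(|Z|>x').$$
Apply it to $T_n'=(T_n-c_\alpha)/(\lambda_n\sqrt{v/n})$ with $x'>x$. Using (D.3) and letting $x'\downarrow x$ proves (i).

*Step 3: the lower bounds in (ii) and (iii).* For (ii), take $b_n=n^{-1/(2s+1)}\log n$ in (i). Then $v(b_n)\sim\kappa\log n/(2s+1)$, and the bound is continuous in $x$.

For (iii), let $e_0$ be the derivative of $t\mapsto\chi_1(t)\,t\,f_1(t)$. By (3) and the divergence theorem,
$$\int e_0\,d\Psi_1=\Lambda\big(\partial_1(x_1h)\big)=c_\alpha>0 .$$
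Mollification gives a smooth $e$, supported in $J_1$, with $\int e=0$ and $\int e\,d\Psi_1>0$. Perturb $f_1$ by $te/\sqrt n$. By (D.1), the level moves by at least $t/(C\sqrt n)$ for large $n$. By (D.2), the Hellinger distance to $h$ is at most $Ct/\sqrt n$. For small $t$, the laws of the two samples are within $1/2$ in total variation, and the two-point testing bound gives the claim.

*Step 4: the upper bounds.* It suffices to consider an arbitrary sequence $h^{(n)}\in\mathcal U_2(\delta_n)$ with $\delta_n\to0$. We apply Appendices B and C with all objects attached to $h^{(n)}$, and check that the estimates there hold uniformly in $n$.

1. The intervals $J_j$ do not change. The margins are uniformly bounded in $C^2$ and bounded below on $J_j$, and the bivariate densities are uniformly bounded near $J_j\times J_k$. The tail bound holds with constant $2C_0$, as used in Lemma 6. The law of the remainder in Assumption 1.4 does not depend on the margins, because $\hat\theta_n$ is a function of the ranks.

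2. We have $h^{(n)}\to h$ in $C^2(B)$, and $c_\alpha(h^{(n)})\to c_\alpha$ by (D.1). By the implicit function theorem, the contours are covered by a fixed finite number of graphs, which converge in $C^2$ to those of $S$. Hence $g$ converges, and the tube radius, the constants of Lemma 5 and the bounds on $\varphi_j$ are uniform.

3. The points of $\mathcal P_j$ are the zeros of the map $(h-c_\alpha,(\partial_kh)_{k\ne j})$, and they are non-degenerate by Assumption 2. The corresponding maps for $h^{(n)}$ converge in $C^1$. So these zeros persist and converge, and no others appear. The relations $|\nabla\phi|\asymp|y|$ and $|V|\asymp\varrho$ are therefore uniform. When $d=2$, the constants $A_p$ converge and the critical values remain separated. The $o(1)$ term in the density of $\rho_j$ is uniform, because the Hessians of the $h^{(n)}$ are equicontinuous.

Thus (B.9) and the bias bounds of Appendix C hold along the sequence.

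If $d\ge3$, the functions $v$ are uniformly bounded, so $\sqrt n\,(\hat c^*_{N,n}-c_\alpha(h^{(n)}))$ is tight. This proves (iii).

If $d=2$, the variance of the singular part is still equivalent to $\kappa\log(1/b)\sim\kappa\log n/5$. Lindeberg's theorem gives
$$\sqrt{\frac{5n}{\kappa\log n}}\,\big(\hat c^*_{N,n}-c_\alpha(h^{(n)})\big)\Rightarrow\mathcal N(0,1).$$
This proves (ii). □
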